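# The Optimal Stationarity Gap of Differentially-Private Multi-Tier Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lin, Han and Brinton studied non-convex federated learning (FL) over a hierarchy of trusted and untrusted servers, and stated a bound on the stationarity gap that differential privacy (DP) imposes on one algorithm. We determine the best gap attainable by any protocol, up to logarithmic factors, whenever no single trusted subnetwork dominates. The hierarchy, model dimension and privacy budget enter through one noise level $\nu$. The optimal gradient norm is $\widetilde\Theta(\nu^{1/2})$ when only the averaged losses are smooth, and $\widetilde\Theta(\nu^{2/3})$ when each record's loss is smooth. The best previous lower bound, already for a star network, was of order $\nu$. Our lower bound allows unlimited interaction and local computation, and requires only polylogarithmic dimension. In that dimension, $n$ records give gradient norm $\widetilde O(n^{-1})$ under a trusted cloud, but only $\widetilde\Theta(n^{-2/3})$ when they are split between two trusted subnetworks.

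## I. Introduction

In multi-tier FL, model updates pass through several layers of edge servers on their way to a cloud server. Some of these servers can be trusted with exact updates, so DP noise can be added after part of the aggregation has taken place. Chen et al. [1], [2] formalized this trust model and proposed the algorithm M²FDP for it. Their main theorem bounds the average squared gradient norm by a transient term plus a stationarity gap that depends on the hierarchy.

A bound for one algorithm does not show how much of this gap is unavoidable. This paper addresses the corresponding minimax question:

> ***For a given trust hierarchy and privacy budget, how small can any protocol make the gradient?***

**Related Works:** Let $\nu$ be the size of the noise needed to release one global gradient privately. With a trusted server, noisy gradient descent reaches gradient norm $\nu^{1/2}$ [3], and variance reduction reaches $\nu^{2/3}$ [4], [5]. Arora et al. [4] proved a lower bound of order $\nu$ and argued informally that methods which privatize gradients cannot beat $\nu^{2/3}$. Lowy, Ullman and Wright [6] then showed that a trusted server can beat it in low dimension, using the exponential mechanism.

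For a star network without a trusted server, Lowy, Ghafelebashi and Razaviyayn [7, Question 1] asked for the optimal non-convex rate. They proved an upper bound of order $\nu^{2/3}$ and a lower bound of order $\nu$. To our knowledge this gap has remained open.

Our lower bound uses several earlier ideas. Chain functions are standard in oracle lower bounds [8], as is assigning alternate links to different machines [9]. Globally Lipschitz hard instances for oracle models appear in [10], [11]. Menart and Nikolov [12] used a sum of conditional mutual informations to bound the oracle complexity of private convex optimization, and we track the same quantity. Lemma 4 adapts the gap-$\ell_\infty$ argument of Bar-Yossef et al. [13]. The change of measure in Lemma 5 is in the spirit of [14], and pointer chasing was used against local DP in [15]. Fisher information bounds for private transcripts appear in [16], [17]. We also use padding by uninformative records, as in [18], and the dyadic decomposition of [19].

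**Main contributions:**

- We prove an information-theoretic lower bound matching the exponents $1/2$ and $2/3$ (Theorem 2). This is the main result. It does not restrict how participants access their losses. For a star network it answers the question of [7] for smooth empirical losses, up to logarithmic factors and under the conditions of the theorem.
- We give a matching upper bound for arbitrary trees, weights and trust patterns (Theorem 1). The algorithm is the method of [3], [4], [7] with noise calibrated to each trusted subnetwork, and we claim no novelty for its exponents.
- We obtain the optimal dependence on the highest trusted tier (Corollary 1), and a polynomial separation between one trusted subnetwork and two.

## II. Preliminaries and System Model

This section fixes the privacy notions (Sec. II-A), the network (Sec. II-B) and the learning task (Sec. II-C).

### A. Differential Privacy (DP)

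Two datasets are adjacent if they differ by the replacement of one record. Let $P,P'$ be the output laws of a mechanism on adjacent datasets.

**Definition 1.** The mechanism is *$(\epsilon,\delta)$-DP* if $P(S)\le e^\epsilon P'(S)+\delta$ for all such pairs and all events $S$. It is *$\rho$-zCDP* if the Rényi divergences satisfy $D_a(P\|P')\le a\rho$ for all such pairs and all $a>1$.

We use the following results of Bun and Steinke [20].

- Adding $\mathcal N(0,\varsigma^2I)$ to a query of $L_2$-sensitivity $S$ is $S^2/(2\varsigma^2)$-zCDP, and zCDP parameters add under adaptive composition.
- $(\epsilon,0)$-DP implies $\epsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
- A $\rho$-zCDP mechanism on $n$ records has capacity at most $\rho n^2$.

The *capacity* $\Gamma$ of a mechanism is the supremum, over distributions of the dataset, of the mutual information between dataset and output, in nats. An output of $B$ bits has $\Gamma\le B$.

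### B. Multi-Tier Network System Model

**System Architecture:** As in [1], the network is a rooted tree with devices at the leaves and an untrusted cloud at the root. A server with an untrusted child server is itself untrusted. A *trust domain* is a maximal subtree whose servers are all trusted. A device with an untrusted parent is a domain by itself. The domains partition the devices, and $\mathcal D_v$ denotes the data in domain $v$.

**Threat Model:** Communication inside a domain is unobserved. All other messages and all public coins form the *transcript* $\Pi$, which determines the output $\widehat w$. A protocol is private if $\Pi$ satisfies Definition 1 for all adjacent datasets. There are no secret channels between domains, so secure aggregation across domains is outside the model.

A domain computes each message from its data, its private coins and the earlier transcript. We take messages to be bit strings or to have densities. Multiplying their conditional probabilities shows that, with respect to a fixed reference measure, $\Pi$ has a density

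$$P(\pi\mid\mathcal D)=\prod_v P_v(\pi\mid\mathcal D_v).\tag{1}$$

This is the only structural property of protocols that we use. It allows any number of rounds, local steps and intermediate aggregations.

### C. Machine Learning Model

There are $n$ records. Record $i$ has loss $\ell_i(w)=\ell(w;\text{record }i)$, where $w\in\mathbb R^M$, and a public weight $\omega_i>0$, with $\sum_i\omega_i=1$. The global loss is

$$F(w)=\sum_{i=1}^n\omega_i\ell_i(w).$$

In [1], $\omega_i$ is the product of the aggregation weights above the record's device, divided by the size of that device's dataset. We put

$$\bar\omega_v=\max_{i\in v}\omega_i,\qquad \kappa=\sum_v\bar\omega_v^2.$$

## III. Proposed Methodology

### A. Training and Aggregations

Training runs for $Q$ epochs of $q$ rounds each, so there are $T=Qq$ rounds. The constants $G$ and $\bar\beta$ come from Assumption 1 below.

**Algorithm 1.** Set $w_0=0$. For $t=0,\dots,T-1$:

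1. If $q$ divides $t$, the top node of each domain $v$ releases
$$\sum_{i\in v}\omega_i\nabla\ell_i(w_t)+\mathcal N\Big(0,\frac{4G^2Q\bar\omega_v^2}{\rho}I\Big).$$
The untrusted servers add up the releases, and the cloud sets $g_t$ to the total.
2. Otherwise, the top node of each domain releases
$$\sum_{i\in v}\omega_i\big(\nabla\ell_i(w_t)-\nabla\ell_i(w_{t-1})\big)+\mathcal N\Big(0,\frac{4\bar\beta^2T\bar\omega_v^2\|w_t-w_{t-1}\|^2}{\rho}I\Big),$$
and the cloud sets $g_t$ to $g_{t-1}$ plus the total.
3. The cloud broadcasts $w_{t+1}=w_t-\eta g_t$.

Output $\widehat w$ uniformly from $w_0,\dots,w_{T-1}$.

### B. DP Mechanisms

**Proposition 1.** *Under Assumption 1, Algorithm 1 is $\rho$-zCDP.*

*Proof.* Given the past transcript, a record affects only its own domain's release. The sensitivity is at most $2G\bar\omega_v$ in step 1 and $2\bar\beta\bar\omega_v\|w_t-w_{t-1}\|$ in step 2. The $Q$ releases of step 1 therefore cost $\rho/(2Q)$ each, and the at most $T$ releases of step 2 cost $\rho/(2T)$ each. ∎

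## IV. Convergence Analysis

### A. Analysis Assumptions

**Assumption 1 (Record losses).** Every possible record has a differentiable loss with $\|\nabla\ell\|\le G$ and $\bar\beta$-Lipschitz gradient. We allow $\bar\beta=\infty$, which imposes no smoothness on individual records.

**Assumption 2 (Global loss).** $\nabla F$ is $\beta$-Lipschitz, and $F(0)-\inf F\le\Delta$.

The setting of [1], with bounded gradients and smooth device losses, falls under $\bar\beta=\infty$. The setting of [4], [7] is $\bar\beta=\beta$.

### B. Preliminary Quantities

Define the noise level and the rate by

$$\nu=\sqrt{\frac{M\kappa}{\rho}},\qquad \alpha=\min\Big\{(G^2\beta\Delta\nu^2)^{1/4},\ (G\bar\beta\Delta\nu^2)^{1/3}\Big\}.\tag{2}$$

Let $K_*=\alpha^2/(G\nu)^2$. When $K_*\ge1$, let $h=1+\lfloor\log_2K_*\rfloor$.

Let $\mathcal H_v$ be the set of records in $v$ with $\omega_i\ge\bar\omega_v/2$, and let $\Omega_v$ be their total weight. The *imbalance* of the network is

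$$\zeta=\max_v\frac{\bar\omega_v^2}{\kappa\,\Omega_v}.$$

It equals $1$ for domains of equal size with equal weights.

### C. Optimal Convergence Behavior

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, there are $Q,q,\eta$ for which Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\widehat w)\|^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le10\alpha^2+4G^2\nu^2 .$$

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that $\rho\le1$ and*

$$\max_v\bar\omega_v^2\le\frac\kappa2,\qquad G\nu\le\alpha\le\frac G\zeta,\qquad M\ge Ch(h+\ln n).\tag{3}$$

*Then there is a loss satisfying Assumption 1 such that, for every protocol that is either*

*(a) $\rho$-zCDP, or*

*(b) $(\sqrt\rho,\delta)$-DP with $\delta\le c/(n^2h^6)$ and capacity at most $e^{cM/h}$,*

*some dataset satisfying Assumption 2 has*

$$\Pr\Big[\|\nabla F(\widehat w)\|\ge\frac{c\,\alpha}{h^{13/2}}\Big]\ge\frac25 .$$

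Under (3), the minimax value of $\mathbb E\|\nabla F(\widehat w)\|^2$ over all $\rho$-zCDP protocols is therefore between $\Omega(\alpha^2/h^{13})$ and $14\alpha^2$. For $(\epsilon,\delta)$-DP, running Algorithm 1 with $\rho=\epsilon^2/(9\ln(1/\delta))$ matches case (b) up to a further power of $\ln(1/\delta)$. The capacity condition in (b) holds for every protocol that sends at most $e^{cM/h}$ bits.

The first condition in (3) says that no domain contributes more than half of the noise variance. For fixed $G,\beta,\bar\beta,\Delta,\zeta$, the second holds for all small $\nu$, and the third asks only for polylogarithmic dimension.

**Idea of the proof.** We hide about $K_*$ random unit vectors, called keys, in a chain whose near-stationary points all reveal the last key. Two groups of domains hold alternate links, mixed with exponentially many decoys that almost cancel between the groups. A successful protocol must then reveal $\Omega(M/h)$ nats about every key before the last, and privacy limits the total. To make this tight, the chain must have polylogarithmic Lipschitz constant while each link depends on only two keys. We achieve this by storing the accumulated descent in a binary counter.

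**Comparison with [1].** The bound in Theorem 1 of [1] cannot serve as a benchmark as printed. It allows an arbitrarily small step-size constant $\gamma$, yet its right side does not depend on $\gamma$. As $\gamma\to0$, the updates and the injected noise both vanish, so its left side tends to the squared gradient norm at initialization. Its right side can still be made arbitrarily small by taking many rounds and a small sampling ratio. Theorem 1 above gives a valid bound under the same assumptions, and Theorem 2 shows that local steps and intermediate aggregations cannot improve its order.

The following corollary makes the role of the tiers explicit. In a regular tree whose highest trusted layer is $l$, the number of domains is the number of nodes in layer $l$.

**Corollary 1.** *Suppose that $V\ge2$ domains each hold $n/V$ records of weight $1/n$, that $\rho\le1$, and that (3) holds. Up to powers of $h$, the minimax value of $\mathbb E\|\nabla F(\widehat w)\|^2$ under $\rho$-zCDP has order*

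$$\Big(\frac{G\beta\Delta MV}{\rho n^2}\Big)^{2/3}\ \text{ if }\bar\beta=\beta,\qquad\qquad \Big(\frac{G^2\beta\Delta MV}{\rho n^2}\Big)^{1/2}\ \text{ if }\bar\beta=\infty .$$

*The second rate remains optimal when every device loss must be $\beta$-smooth, as in [1], provided each of the $N$ devices holds at least $Ch^{7/2}(G/\alpha)\ln(2N)$ records.*

**One domain versus two.** The first condition in (3) cannot simply be deleted. Suppose that the cloud is trusted and the weights are equal, and put $a=G/n$. A minimizer of $F(w)+a\|w\|$ has $\|w\|\le\Delta/a$ and $\|\nabla F(w)\|\le a$. The ball of radius $\Delta/a$ has an $(a/\beta)$-net of size at most $(1+2\beta\Delta/a^2)^M$. The score $-\|\nabla F\|$ has sensitivity at most $2G/n$, so the standard exponential mechanism [21] on this net attains gradient norm $\widetilde O(GM/(n\sqrt\rho))$. When $M$ is a large multiple of $\ln^2n$ and the other parameters are fixed, this is $\widetilde O(n^{-1})$. With two domains, the optimum is $\widetilde\Theta(n^{-2/3})$.

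## V. Conclusion

Under (3), the optimal stationarity gap of private multi-tier FL is given by (2) up to logarithmic factors, and the hierarchy affects it only through $\kappa$. The constants and the power of $h$ in the lower bound are large, so it describes scaling rather than performance at practical sizes. We do not determine the rate when one domain dominates, which includes the central model. We also do not know whether the capacity condition can be removed for $(\epsilon,\delta)$-DP.

## Appendix

### Notations and Constructions used in the Proofs

An unnumbered $C$ is an absolute constant that may change between lines. We first fix the constant $C_1$ of Lemma 2, then a large integer $C_2$, then a small $c_0>0$, and finally the constants of Theorem 2. Put

$$K=2^h,\quad J=2h+2,\quad d=\Big\lfloor\frac{M-1}{J}\Big\rfloor,\quad s=\frac1{h+2},\quad r=\frac{s^2}{512},\quad T_0=\frac{64}s,$$

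$$m=C_2h^3,\qquad \sigma=\frac1m,\qquad \lambda=\lceil e^{d/100}\rceil,\qquad \mu=\frac{c_0\alpha}{Gh^{7/2}}.$$

Then $K_*\le K\le2K_*$ and $M\le8hd$. By (3), we may assume that $d$ exceeds any fixed multiple of $h+\ln n$. In both cases of Theorem 2 this gives $\Gamma\le e^{d/1000}$. In case (a), read $\delta$ as $0$ in the bounds below.

**The binary counter.** For $1\le k\le K$, let $2^{o_k}$ be the largest power of two dividing $k$. Define times $\tau_0=0$ and $\tau_k=\tau_{k-1}+T_02^{o_k}$. Since $\sum_{j=1}^{2^o}2^{o_j}=2^o(1+o/2)$, the depths

$$D_k:=2s(\tau_k-\tau_{k-2^{o_k}})$$

satisfy $D_k=s(2+o_k)(\tau_k-\tau_{k-1})\le\tau_k-\tau_{k-1}$.

For $0\le j\le K$, set $\bar\gamma_k(\tau_j)=D_k$ if $k\le j<k+2^{o_k}$, and $\bar\gamma_k(\tau_j)=0$ otherwise. Interpolate linearly, and extend by constants outside $[0,\tau_K]$. Also put $\bar\gamma_0(\tau)=2s\min(\tau,0)$.

The indices $k$ with $k\le j<k+2^{o_k}$ are $j$ and the positive integers obtained from it by repeatedly clearing the lowest set bit. Their depths telescope to $2s\tau_j$. Hence $\sum_{k\ge0}\bar\gamma_k(\tau)=2s\tau$ for $\tau\le\tau_K$. On $(\tau_{j-1},\tau_j)$, only $\bar\gamma_j$ increases, and its slope is at most $1$.

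Let $\gamma_k$ be the convolution of $\bar\gamma_k$ with a fixed smooth even probability density supported on $[-1,1]$. Cut the line at the midpoints $(\tau_{k-1}+\tau_k)/2$, $1\le k<K$, into closed intervals $I_0,\dots,I_{K-1}$. Each has length at least $T_0$, and $\tau_k\in I_k$. The preceding observations give

$$\sum_{j\ge0}|\gamma_j'|\le2,\qquad|\gamma_j''|\le C,\qquad \gamma_j\ge0\ \ (j\ge1),\qquad\sum_{j\ge1}\gamma_j\le 2s\tau_K=T_0K,\tag{4}$$

and, on $I_k$,

$$\gamma_j'\le0\ \text{ for }j\notin\{k,k+1\},\qquad\qquad \sum_{j\ge0}\gamma_j'=2s\ \text{ if }k\le K-2.\tag{5}$$

For $0\le k<K$, choose a smooth $\chi_k:\mathbb R\to[0,1]$ that equals $1$ on $I_k$ and $0$ at distance at least $T_0/2$ from $I_k$, with $|\chi_k'|\le4/T_0$ and $|\chi_k''|\le C$. Put $\chi_K=0$. At every time, one of these functions equals $1$ and at most one other is nonzero. Thus

$$\sum_k\chi_k\le2,\qquad\sum_k|\chi_k'|\le s/16.\tag{6}$$

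**Registers.** A point $x$ consists of a time $\tau\in\mathbb R$ and $J$ registers in $\mathbb R^d$, labeled by the integers $2^o$ and $3\cdot2^o$ for $0\le o\le h$. Index $k\ge1$ uses the register $y_{[k]}$ with label $k\bmod2^{o_k+2}$.

The functions $\chi_{k-1},\chi_k,\gamma_k$ vanish outside

$$\mathcal T_k=[\tau_{k-2},\ \tau_{k+2^{o_k}}+1],$$

where the left end is $-\infty$ for $k=1$ and the right end is $+\infty$ for $k\ge K-1$. If $k<k'$ share a register, then $k'-k\ge2^{o_k+2}$, so $k'-2>k+2^{o_k}$. Therefore

$$\text{distinct indices sharing a register have disjoint intervals }\mathcal T_k.\tag{7}$$

**Links.** Write $R(y)=\sqrt{1+\|y\|^2}$. Fix smooth nondecreasing functions $\psi_1,\psi_2:\mathbb R\to[0,1]$, where $\psi_1$ rises from $0$ to $1$ on $[0.8,0.85]$ and $\psi_2$ does so on $[0.85,0.9]$.

A *link* is a triple $(k,u,u')$ with $0\le k<K$ and unit vectors $u,u'\in\mathbb R^d$, its *keys*. Put

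$$z=\frac{\langle y_{[k]},u\rangle}{R(y_{[k]})},\qquad t'=\langle y_{[k+1]},u'\rangle,\qquad z'=\frac{t'}{R(y_{[k+1]})},$$

except that $z=1$ when $k=0$. The link's function is

$$\phi_k(x;u,u')=\chi_k(\tau)\big[\psi_1(z)(1+z')+(1+z)\psi_1(z')\big]+\psi_2(z')\,\frac{\gamma_{k+1}(\tau)\,t'}{\gamma_{k+1}(\tau)+t'},$$

where the last term is $0$ for $z'\le0.85$. For keys $u_1,\dots,u_K$ and a fixed dummy key $u_0$, define

$$f_0(x)=s\tau-\gamma_0(\tau)+r\sum_{\text{registers }y}R(y),\qquad f=f_0-\sum_{k=0}^{K-1}\phi_k(\cdot\,;u_k,u_{k+1}).\tag{8}$$

Since $s\tau-\gamma_0$ is the smoothed version of $s|\tau|$, we have $f_0\ge0$. We write $t_k=\langle y_{[k]},u_k\rangle$ and $z_k=t_k/R(y_{[k]})$ for $k\ge1$, and $z_0=1$.

**The loss.** A collection of links is *separated* if it has at most one link of index $0$ and, for any two of its links with the same index, the two first keys have inner product at most $1/4$, as do the two second keys.

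A record is either a symbol $\bot$ or a finite unordered collection of links, each with a nonzero coefficient $a\in[-1,1]$. For a separated record, put

$$\tilde\ell=\tfrac12f_0-\sum_{\text{links}}a\,\phi_k(\cdot\,;u,u').$$

For every other record, including $\bot$, put $\tilde\ell=0$. Identify $x$ with the first $1+Jd$ coordinates of $\mathbb R^M$, and define

$$\ell(w)=\frac{GR_0}{C_1h}\,\tilde\ell(w/R_0),\qquad R_0=G\max\{1/\bar\beta,\ 8\mu/\beta\}.\tag{9}$$

**The random dataset.** Divide the domains into groups $A$ and $B$ by assigning each in turn to the group with the smaller sum of $\bar\omega_v^2$. By (3), the resulting sums $\kappa_A,\kappa_B$ are both at least $\kappa/4$.

A *fragment of type $k$* consists of independent seeds $\theta_j\sim\mathcal N(0,I_d)$ for $\max(k,1)\le j\le K$, the keys $u_j=\theta_j/\|\theta_j\|$, and the links $(j,u_j,u_{j+1})$ for $k\le j<K$. An *amplitude pair* $(a,b)\in[-1,1]^2$ distributes these links by the parity of their index:

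- Group $A$ receives the odd links if $a>0$ and the even links if $a<0$, with coefficient $a$.
- Group $B$ receives the odd links if $b>0$ and the even links if $b<0$, with coefficient $-b$.

A group with amplitude zero receives nothing. The coefficients of any link in the two groups sum to at most $|a-b|$ in absolute value.

The *staircase* is the path from $(-1,-1)$ to $(1,1)$ that alternately raises $a$ and $b$ by $1/m$. It has $4m$ edges, passes through $(0,0)$, and satisfies $|a-b|\le\sigma$ throughout. Make the following draws independently.

1. Draw one fragment of type $0$, the *true chain*, and give it the pair $(1,-1)$. From now on, $\theta=(\theta_1,\dots,\theta_K)$, $u_k$ and $f$ refer to this chain.
2. For each $1\le k<K$, draw $\lambda$ *decoy* fragments of type $k$. Give each one a uniform endpoint of a uniform staircase edge as its pair. Let $Z$ denote all decoy seeds and pairs.
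3. For $v\in A$, *select* each record of $\mathcal H_v$ with probability $p_v=\mu\bar\omega_v^2/(\kappa_A\Omega_v)$, and do likewise in $B$. Here $p_v\le4\zeta\mu\le1$. Let $\xi_i$ indicate that record $i$ is selected.
4. For every record and every seed $\vartheta$, draw $g\sim\mathcal N(0,I_d)$ and form the perturbed key $(\vartheta+\sigma g)/\|\vartheta+\sigma g\|$.

A selected record consists of its group's links and coefficients, with its own perturbed keys. All other records are $\bot$.

The total selected weights $W_A,W_B$ both have mean $\mu$. Since $|\mathcal H_v|\le2\Omega_v/\bar\omega_v$,

$$\sum_v(|\mathcal H_v|p_v)^2\le4\mu^2\Big(\frac1{\kappa_A}+\frac1{\kappa_B}\Big)\le\frac{32\mu^2}\kappa.\tag{10}$$

Finally, let $\mathcal E$ be the event that $z_K>0.9$ at the point $\widehat w/R_0$.

### A. Proof of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Let $Q=\lceil K_*\rceil$. If the first term attains the minimum in (2), take $q=1$ and $\eta=1/(2\beta)$. Otherwise take

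$$q=\Big\lceil\frac{\beta}{\bar\beta\nu\sqrt{2Q}}\Big\rceil,\qquad\eta=\frac1{q\bar\beta\nu\sqrt{8Q}}\le\frac1{2\beta}.$$

The error $e_t=g_t-\nabla F(w_t)$ is the sum of the noises added since the current epoch began. These are martingale differences. The first has second moment $4G^2\nu^2Q$. One added at a later time $j$ has second moment $4\bar\beta^2\nu^2T\eta^2\,\mathbb E\|g_{j-1}\|^2$ and enters at most $q$ of the errors. There are no later noises in the first case, and $4\bar\beta^2\nu^2Tq\eta^2=1/2$ in the second. In both cases,

$$\sum_t\mathbb E\|e_t\|^2\le4G^2\nu^2QT+\frac12\sum_t\mathbb E\|g_t\|^2.$$

Smoothness of $F$ and $\eta\le1/(2\beta)$ give

$$F(w_{t+1})\le F(w_t)-\frac\eta2\Big(\|\nabla F(w_t)\|^2+\frac12\|g_t\|^2-\|e_t\|^2\Big).$$

Summing and taking expectations,

$$\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\Delta}{\eta T}+4G^2\nu^2Q.$$

The last term is at most $4\alpha^2+4G^2\nu^2$. The other term is at most $4\beta\Delta/K_*=4\alpha^2$ in the first case, and at most $2\sqrt8\,\bar\beta\Delta\nu/\sqrt{K_*}\le6\alpha^2$ in the second. ∎

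**Proof of Theorem 2.** By Lemma 2, the loss (9) is $G$-Lipschitz and $(G/R_0)$-smooth, so it satisfies Assumption 1. Run the protocol on the random dataset.

*Step 1: The protocol is unlikely to find the last key.* We have $\rho\mu^2/\kappa=c_0^2MK_*/h^7\le8c_0^2Kd/h^6$. Lemma 3 therefore gives

$$\sum_{k=1}^KI(\theta_k;\Pi\mid\theta_{-k},Z)\le4C_2^2(256c_0^2+c)Kd<\frac{Kd}{4000}$$

for small $c_0$ and $c$, where $\theta_{-k}$ denotes the other true seeds. If $\Pr[\mathcal E]\ge1/2$, Lemma 5 would make the sum at least $(K-1)d/2000\ge Kd/4000$. Hence $\Pr[\mathcal E]<1/2$.

*Step 2: A good event.* Let $\mathcal G$ be the event that:

- the unperturbed random keys have pairwise inner products at most $1/4$, and so do the perturbed keys of each record;
- $\|g\|\le2\|\vartheta\|$ for every seed $\vartheta$ and each of its perturbations $g$, so that no key moves by more than $4\sigma$;
- $|W_A-\mu|\le\sigma\mu$ and $|W_B-\mu|\le\sigma\mu$.

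There are at most $\lambda K^2$ seeds. In each of the $n+1$ families in the first condition, the keys are independent and uniform on the sphere. By Fact 2, one of the first two conditions fails with probability at most

$$(n+1)\lambda^2K^4e^{-d/32}+n\lambda K^2(4/5)^d\le1/30.$$

Each of $W_A,W_B$ has variance at most $\mu\sqrt\kappa$. Also $\sqrt\kappa\le\nu/\sqrt M$ and $\mu=c_0\nu\sqrt{K_*}\,h^{-7/2}$. By Chebyshev's inequality, the third condition fails with probability at most

$$\frac{2m^2\sqrt\kappa}{\mu}\le\frac{2C_2^2h^{19/2}}{c_0\sqrt{K_*M}}\le\frac1{30},$$

because $K_*\ge2^{h-1}$ and $M$ exceeds a large constant.

*Step 3: On $\mathcal G$, Assumption 2 holds.* The selected weight is at most $3\mu$, so $F$ is smooth with constant $3\mu G/R_0\le\beta$. By Lemma 2, $K\le2K_*$ and (2),

$$F(0)-\inf F\le3\mu GR_0K\le\max\Big\{\frac{6c_0\alpha^3}{G\bar\beta\nu^2},\ \frac{48c_0^2\alpha^4}{G^2\beta\nu^2}\Big\}\le\Delta.$$

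*Step 4: On $\mathcal G\setminus\mathcal E$, the gradient is large.* Let $\tilde\ell_A,\tilde\ell_B$ be the losses of the two groups' unperturbed collections. The function $\tilde\ell_A+\tilde\ell_B-f$ is a combination of separated decoy links with coefficients at most $\sigma$ in absolute value. By Lemma 2, its gradient has norm at most $Ch\sigma$.

Next, compare a selected record with its unperturbed version. At any point, at most $4J$ links are active in one version or the other. By Lemma 2, the gradient of each changes by at most $C\sigma$. Combining these estimates with $\|\nabla\tilde\ell_A\|,\|\nabla\tilde\ell_B\|\le C_1h$ and the bounds on $W_A,W_B$, we get

$$\sup_x\Big\|\sum_i\omega_i\nabla\tilde\ell_i(x)-\mu\nabla f(x)\Big\|\le C\mu h\sigma\le\frac{\mu r}8$$

for large $C_2$. Outside $\mathcal E$, Lemma 1 gives $\|\nabla f(\widehat w/R_0)\|>r/4$. On $\mathcal G\setminus\mathcal E$, therefore,

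$$\|\nabla F(\widehat w)\|\ge\frac{G\mu r}{8C_1h}\ge\frac{c\alpha}{h^{13/2}}.$$

This event has probability greater than $2/5$. By averaging, some fixed dataset satisfying Assumption 2 has the claimed property. ∎

**Proof of Corollary 1.** Here $\kappa=V/n^2$ and $\zeta=1$. If $\bar\beta=\beta$, then $\alpha\le G$ implies that the second term attains the minimum in (2). The two rates follow from Theorems 1 and 2.

For the last statement, note that $p_v\le4\mu$. By a Chernoff bound, a device with $D$ records has more than $8\mu D$ selected records with probability at most $e^{-4\mu D/3}$. Under the stated size condition, these probabilities sum to at most $1/30$. Exclude these events from $\mathcal G$, which leaves $\Pr[\mathcal G]\ge9/10$. Every device loss is then smooth with constant $8\mu G/R_0\le\beta$, and the proof of Theorem 2 applies unchanged. ∎

### B. Lemmas and Auxiliary Results

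**Lemma 1 (Stationary points reveal the last key).** *For any unit keys, the function (8) satisfies: if $\|\nabla f(x)\|\le r/4$, then $z_K>0.9$.*

*Proof.* Choose $k$ with $\tau\in I_k$. Let $\{j,j'\}=\{k,k+1\}$ with $j\ge1$, and abbreviate $y=y_{[j]}$, $u=u_j$, $z=z_j$, $t=t_j$ and $R=R(y)$.

By (7), with all other variables fixed, $f$ has the form $rR-\Phi(z,t)$. Since $\chi_k(\tau)=1$ and every link term is nondecreasing in $z$ and $t$, the partial derivatives satisfy

$$\Phi_z\ge\psi_1(z_{j'})\ge0,\qquad\Phi_t=\psi_2(z)\frac{\gamma_j^2}{(\gamma_j+t)^2}\ge0.$$

Moreover,

$$\nabla_yf=\frac{ry}R-\frac{\Phi_z}R\Big(u-\frac{zy}R\Big)-\Phi_tu.\tag{11}$$

Taking the inner product with $u$ and using $1-z^2\ge R^{-2}$ gives

$$\Phi_zR^{-3}+\Phi_t\le rz+r/4\le2r.\tag{12}$$

*If $z\le0.9$, then $R\le3$.* Suppose first that $z\ge0$, and let $y_\perp=y-tu$. The component of (11) orthogonal to $u$ is $(r/R+\Phi_zz/R^2)y_\perp$, so $\|y_\perp\|/R\le1/4$. Hence $\|y\|^2/R^2\le0.81+1/16<8/9$. If $z<0$, then $\Phi_t=0$ and

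$$\langle y,\nabla_yf\rangle=\frac{r\|y\|^2}R-\frac{\Phi_zz}{R^2}\ge\frac{r\|y\|^2}R,$$

so $\|y\|/R\le1/4$. In both cases $R^{-2}=1-\|y\|^2/R^2\ge1/9$.

By (12), $z_j\le0.9$ thus implies $\psi_1(z_{j'})\le54r<1$, and so $z_{j'}<0.85$. For $k=0$ this forces $z_1>0.9$, because $z_0=1$. For $k\ge1$ it applies in both directions. Hence either $z_k,z_{k+1}<0.85$, or $z_k,z_{k+1}>0.9$.

Now consider the time derivative. Put $q_0=1$ and $q_j=\psi_2(z_j)t_j^2/(\gamma_j+t_j)^2\in[0,1]$ for $1\le j\le K$. The bracket in $\phi_k$ lies in $[0,4]$, so (6) gives

$$\Big|\partial_\tau f-s+\sum_{j\ge0}\gamma_j'q_j\Big|\le\frac s4.$$

If $z_k,z_{k+1}<0.85$, then $q_k=q_{k+1}=0$. By (5), $\partial_\tau f\ge3s/4>r/4$, a contradiction.

So $z_k,z_{k+1}>0.9$. For each positive $j\in\{k,k+1\}$, (12) gives $\gamma_j/(\gamma_j+t_j)\le\sqrt{2r}=s/16$. Hence $q_k,q_{k+1}\ge1-s/8$. If $k\le K-2$, then (4) and (5) give

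$$\sum_j\gamma_j'q_j=2s-\sum_j\gamma_j'(1-q_j)\ge2s-\frac s4.$$

This yields $\partial_\tau f\le-s/2$, again a contradiction. Therefore $k=K-1$ and $z_K>0.9$. ∎

Call a link $(k,u,u')$ *active* at $x$ if $\tau\in\mathcal T_{k+1}$ and $\max(z,z')\ge0.8$. The function of an inactive link vanishes near $x$.

**Lemma 2 (Regularity).** *The derivatives $\nabla_x\phi_k$, $\nabla_x^2\phi_k$ and $\nabla_{(u,u')}\nabla_x\phi_k$ have operator norm at most $C$, uniformly over $x$ and $\|u\|,\|u'\|\le1$. A separated collection has at most $2J$ active links at any point. For an absolute constant $C_1$, every record satisfies*

$$\|\nabla\tilde\ell\|\le C_1h,\qquad\|\nabla^2\tilde\ell\|\le C_1h,\qquad\tilde\ell(0)-\inf\tilde\ell\le C_1hK.$$

*Proof.* Let $t=\langle y,u\rangle$ and $z=t/R$. For $a+b\le2$, direct differentiation gives

$$\|\nabla_y^a\nabla_u^bz\|\le CR^{-a},\qquad\|\nabla_y^a\nabla_u^bt\|\le CR^{1-a}.$$

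Together with the bounds on $\chi_k$, this handles the first term of $\phi_k$.

For the second term, we may restrict to $z>0.8$, where $0.8R\le t\le R$. For $\gamma\ge0$, the function $\gamma t/(\gamma+t)$ is then at most $R$. Its first partial derivatives lie in $[0,1]$, and its second partial derivatives are at most $2/(\gamma+t)\le3/R$ in absolute value. Consider a derivative of $\psi_2(z)\gamma t/(\gamma+t)$ of total order at most two, with $a$ differentiations in $(\gamma,y)$ and the rest in $u$. By the chain and product rules it is $O(R^{1-a})$, which is bounded when $a\ge1$. Composing with $\gamma=\gamma_{k+1}(\tau)$ and using (4) proves the first claim.

Unit vectors with inner product at most $1/4$ have a sum of norm at most $\sqrt{2.5}<1.6$. They cannot both have inner product at least $0.8$ with $y/R(y)$. So a separated collection has at most two active links of each index. By (7), at most $J$ indices $k$ have $\tau\in\mathcal T_{k+1}$. This proves the second claim. It also gives the derivative bounds on $\tilde\ell$, since $f_0$ has bounded gradient and Hessian.

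Finally, $0\le\phi_k\le4\chi_k+\gamma_{k+1}$. By (4) and (6), the link sum in $\tilde\ell$ is at most $16+2T_0K\le ChK$ in absolute value. Since $f_0\ge0$ and $f_0(0)\le2$, the last bound follows. ∎

**Lemma 3 (Privacy limits the total information).**

$$\sum_{k=1}^KI(\theta_k;\Pi\mid\theta_{-k},Z)\le4m^2\Big(\frac{32\rho\mu^2}\kappa+\delta n^2Kd\Big).$$

*Proof.* Apply Fact 1 to $\theta_k\mapsto P(\pi\mid\theta,Z)$, integrate over $\pi,\theta_{-k},Z$, and sum over $k$. This bounds the left side by $\frac12\mathbb E\|\nabla_\theta\ln P(\Pi\mid\theta,Z)\|^2$. We bound this expectation for each fixed $(\theta,Z)$, and suppress that conditioning.

Let $g_i\in\mathbb R^{Kd}$ collect the perturbations of the true seeds for record $i$. The data depend on $\theta$ only through the vectors $\theta+\sigma g_i$ of the selected records. Differentiating their Gaussian densities gives

$$\nabla_\theta\ln P(\Pi\mid\theta,Z)=m\sum_v\mathbb E[S_v\mid\Pi],\qquad S_v=\sum_{i\in\mathcal H_v}\xi_ig_i.$$

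The pairs $(\mathcal D_v,S_v)$ are independent across domains. By (1), they remain independent given $\Pi$. For $v\ne v'$, therefore,

$$\mathbb E\big\langle\mathbb E[S_v\mid\Pi],\mathbb E[S_{v'}\mid\Pi]\big\rangle=\mathbb E\langle S_v,S_{v'}\rangle=0.$$

By the triangle inequality within each domain and (10), it now suffices to prove that for $i\in\mathcal H_v$,

$$\mathbb E\big\|\mathbb E[\xi_ig_i\mid\Pi]\big\|^2\le8\rho p_v^2+8\delta Kd.\tag{13}$$

Let $L(g,\pi)=P(\pi\mid\xi_i=1,g_i=g)/P(\pi)$. Write $\mathbb E_g$ and $\mathbb E_\pi$ for averages over the standard Gaussian law and over $P(\pi)$. Bayes' rule gives

$$\mathbb E[\xi_ig_i\mid\Pi=\pi]=p_v\,\mathbb E_g[(L-1)g].$$

Bessel's inequality gives $\|\mathbb E_g[\varphi(g)g]\|^2\le\mathbb E_g\varphi^2$ for any scalar function $\varphi$. By coupling the other records, the numerator and denominator of $L$ are mixtures, with the same mixing measure, of transcript laws on datasets that differ only in record $i$.

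In case (a), the order-two Rényi bound and joint convexity of $(P,P')\mapsto\int P^2/P'$ give $\mathbb E_\pi(L-1)^2\le e^{2\rho}-1\le7\rho$. This proves (13).

In case (b), put $\epsilon=\sqrt\rho\le1$. Write $L-1=L_1+L_2$, where $1+L_1$ is $L$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $|L_1|\le2\epsilon$, and DP gives $\mathbb E_\pi|L_2|\le2\delta$ for each $g$. Also $\mathbb E_g|L_2|\le1+\mathbb E_gL\le2/p_v$. By Cauchy–Schwarz,

$$\mathbb E_\pi\|\mathbb E_g[L_2g]\|^2\le\frac2{p_v}\,\mathbb E_\pi\mathbb E_g\big[|L_2|\,\|g\|^2\big]\le\frac{4\delta Kd}{p_v}.$$

Together with $\|\mathbb E_g[L_1g]\|^2\le4\epsilon^2$, this proves (13). ∎

For $1\le k<K$, the seed $\theta_k$ appears in the true links $k-1$ and $k$, which belong to different groups. In the *experiment cut at $k$*, link $k-1$ uses an independent copy $\theta_k'$ instead, and everything else is unchanged.

**Lemma 4 (A cut chain cannot be followed).** *In the experiment cut at $k$, the event $\mathcal E$ has probability at most $e^{-d/300}$.*

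*Proof.* After the cut, the true links $k,\dots,K-1$ form a fragment of type $k$ whose seeds are independent of all others. Number it $0$, and number the decoys of type $k$ by $1,\dots,\lambda$. For such a decoy $j$, let $E_j$ be its staircase edge and $X_j$ the bit that chooses the endpoint.

Let $\mathcal F$ consist of all seeds, the edges $E_1,\dots,E_\lambda$, and the pairs of the decoys of other types. Let $P_{a,b}$ be the transcript density given $\mathcal F$ when fragment $0$ is assigned the pair $(a,b)$. The cut experiment corresponds to $P_{1,-1}$.

Given its edge, each bit $X_j$ affects only one group. The two groups' data are therefore independent given $\mathcal F$ and $(a,b)$, and (1) gives a factorization

$$P_{a,b}(\pi)=A_a(\pi)B_b(\pi).\tag{14}$$

Consider an auxiliary experiment in which fragment $0$ also receives a random edge $E_0$ and a random bit $X_0$. The bits are independent given $(\mathcal F,E_0)$, and they affect $\Pi$ only through the data. Hence

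$$\sum_{j=0}^\lambda I(X_j;\Pi\mid\mathcal F,E_0)\le I(X_0,\dots,X_\lambda;\Pi\mid\mathcal F,E_0)\le\Gamma.$$

Records are unordered collections, so the $\lambda+1$ fragments play symmetric roles and the summands are equal. Thus $I(X_0;\Pi\mid\mathcal F,E_0)\le\Gamma/\lambda$.

For a staircase edge $e$, let $\mathsf H_e$ be the Hellinger distance between the laws $P_{a,b}$ at its endpoints. Fact 3 gives $\mathbb E\sum_e\mathsf H_e^2\le8m\Gamma/\lambda$. By Cauchy–Schwarz, $S=\sum_e\mathsf H_e$ satisfies $\mathbb ES\le\sqrt{32}\,m\sqrt{\Gamma/\lambda}$.

By (14) and the inequality of arithmetic and geometric means,

$$\int\sqrt{A_{-1}A_1}\,(B_{-1}+B_1)\ge2\int\sqrt{A_{-1}B_{-1}A_1B_1}.$$

Equivalently,

$$\mathsf H^2(P_{-1,-1},P_{1,-1})+\mathsf H^2(P_{-1,1},P_{1,1})\le2\mathsf H^2(P_{-1,-1},P_{1,1}).$$

The right side is at most $2S^2$. Since $(0,0)$ lies on the staircase, it follows that $\mathsf H(P_{0,0},P_{1,-1})\le(1+\sqrt2)S$. Therefore

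$$\mathbb E\,\mathrm{TV}(P_{0,0},P_{1,-1})\le20m\sqrt{\Gamma/\lambda}.$$

With the pair $(0,0)$, fragment $0$ is absent from the data, so the output is independent of $u_K$. Then $\mathcal E$ has probability at most $e^{-0.4d}$ by Fact 2. Its probability in the cut experiment is thus at most $e^{-0.4d}+20me^{-0.0045d}\le e^{-d/300}$. ∎

**Lemma 5 (Success requires information about every key).** *If $\Pr[\mathcal E]\ge1/2$, then $I(\theta_k;\Pi\mid\theta_{-k},Z)\ge d/2000$ for all $1\le k<K$.*

*Proof.* Condition on $(\theta_{-k},Z)$. Averaging (1) over each group's selections and perturbations gives

$$P(\pi\mid\theta_k)=U(\pi\mid\theta_k)\,U'(\pi\mid\theta_k),$$

where $U$ belongs to the group holding link $k-1$. Let $\bar U(\pi)=\mathbb E_{\theta_k'}U(\pi\mid\theta_k')$. Then $\bar U(\pi)U'(\pi\mid\theta_k)$ is the transcript density in the experiment cut at $k$.

Put $\Lambda=e^{d/600}$ and

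$$\mathcal L(\pi)=\{\vartheta:U(\pi\mid\vartheta)>\Lambda\bar U(\pi)\}.$$

By Markov's inequality, $\mathcal L(\pi)$ has Gaussian measure at most $1/\Lambda$. When $\theta_k\notin\mathcal L(\pi)$, the true density is at most $\Lambda$ times the cut density. Averaging over $(\theta_{-k},Z)$ and applying Lemma 4,

$$\frac12\le\Pr[\mathcal E]\le\Pr[\theta_k\in\mathcal L(\Pi)]+\Lambda e^{-d/300}.$$

Hence $\Pr[\theta_k\in\mathcal L(\Pi)]\ge1/3$. If $\theta_k$ and $\Pi$ were drawn independently given $(\theta_{-k},Z)$, the same event would have probability at most $1/\Lambda$. Data processing for relative entropy gives

$$I(\theta_k;\Pi\mid\theta_{-k},Z)\ge\frac13\ln\Lambda-\ln2\ge\frac d{2000}.\qquad∎$$

**Fact 1 (Gaussian logarithmic Sobolev inequality [22]).** For a smooth positive integrable function $\varphi$ of a standard Gaussian vector,

$$\mathbb E[\varphi\ln\varphi]-\mathbb E\varphi\,\ln\mathbb E\varphi\le\frac12\,\mathbb E\frac{\|\nabla\varphi\|^2}\varphi.$$

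**Fact 2.** If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $\|y\|\le1$, then $\Pr[\langle u,y\rangle\ge t]\le e^{-dt^2/2}$ for $0<t<1$ [23]. If $g,\vartheta$ are independent $\mathcal N(0,I_d)$ vectors, then $\Pr[\|g\|>2\|\vartheta\|]\le(4/5)^d$.

*Proof of the second bound.* Apply Markov's inequality to $\exp\big(\frac3{16}(\|g\|^2-4\|\vartheta\|^2)\big)$, whose mean is $(4/5)^d$. ∎

**Fact 3.** The Hellinger distance, defined by $\mathsf H^2(P,P')=1-\int\sqrt{PP'}$, is a metric satisfying $\mathrm{TV}\le\sqrt2\,\mathsf H$ and $\mathrm{KL}\ge2\mathsf H^2$. If a uniform bit $X$ decides whether $\Pi$ is drawn from $P$ or $P'$, then $I(X;\Pi)\ge\mathsf H^2(P,P')/2$.

*Proof.* The first sentence is standard. With $\bar P=(P+P')/2$,

$$I(X;\Pi)=\tfrac12\mathrm{KL}(P\|\bar P)+\tfrac12\mathrm{KL}(P'\|\bar P)\ge\mathsf H^2(P,\bar P)+\mathsf H^2(P',\bar P)\ge\tfrac12\mathsf H^2(P,P').\qquad∎$$
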